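# The best dimension rate for normal calibration of the empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the dimension $p$ may grow with the sample size $n$ if the empirical likelihood ratio (ELR) for a mean is to be calibrated by a normal law. We assume only that the standardized one-dimensional projections of the population have bounded moments of order $q\ge 8$. Centered at a constant that depends on the population, and divided by $\sqrt{2p}$, the ELR is shown to be asymptotically standard normal for diverging $p$ up to $n^{1-1/(2q)}$, apart from a power of $\log n$. This exponent cannot be increased, whatever centering and scaling constants are used. If, with probability tending to one, no standardized observation is longer than $\sqrt n/\log n$, the center can be estimated over the same range from one empirical likelihood computation with complex random weights. For log-concave populations, this gives empirical likelihood confidence regions with asymptotically exact coverage for diverging $p$ up to $n$ divided by a power of $\log n$.

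## 1 Introduction

Confidence regions for a mean are often needed when the number of variables is not small relative to the sample size. The empirical likelihood (EL) of Owen (1988, 1990) is attractive here, because it needs no parametric model and lets the data determine the shape of the region. The difficulty lies in choosing its critical value.

Let $X_1,\dots,X_n$ be independent copies of a $p$-vector with mean $\mu_0$ and nonsingular covariance $\Sigma$. Both $p$ and the distribution may depend on $n$. The empirical likelihood ratio (ELR) is
$$
\mathrm{EL}_n(\mu)=-2\sup\Big\{\sum_{i=1}^n\log w_i:\ w_i>0,\ \sum_{i=1}^n w_i=n,\ \sum_{i=1}^n w_i(X_i-\mu)=0\Big\}.
$$
For fixed $p$, $\mathrm{EL}_n(\mu_0)$ has a $\chi^2_p$ limit. For diverging $p$, one looks for constants $E_n$ and $V_n$ such that
$$
\{\mathrm{EL}_n(\mu_0)-E_n\}/\sqrt{V_n}\xrightarrow{\mathcal L}N(0,1).\tag{1}
$$

Earlier work takes $(E_n,V_n)=(p,2p)$. Hjort et al. (2009) obtained (1) for bounded components and $p=o(n^{1/3})$. Chen et al. (2009) approached the rate $n^{1/2}$ under a linear model, and Liu et al. (2013) replaced that model by moment conditions. The best rate known to us is $p=o\{(n/\log n)^{2/3}\}$, proved by Shen and Xu (2026) for sub-Gaussian projections. Larger dimensions have been reached by changing the statistic (Chen et al. 2015; Cui et al. 2020).

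Liu et al. (2013) also found by simulation that the poor fit of (1) comes mainly from the choice of $(p,2p)$. They improved it by estimating moment expansions for Hotelling's statistic. Their finding raises two questions. How far does (1) hold, without a structural model, when the constants are chosen as well as possible? Can those constants be estimated over the whole of that range?

We answer the first question, up to logarithmic factors, for populations whose projections have $q\ge8$ bounded moments. The best rate is $n^{1-1/(2q)}$, which is already $n^{15/16}$ for $q=8$. We answer the second affirmatively under an additional condition on the lengths of the observations.

Section 2 gives the normal limit and shows that its range is sharp. Section 3 presents the calibration method, and Sect. 4 discusses what remains open. The proofs are in the Appendix.

## 2 Asymptotic results

Put $Y_i=\Sigma^{-1/2}(X_i-\mu_0)$. Below, $K$ is any fixed constant and $C_0$ is a sufficiently large absolute constant. The number $q\in[8,\log n]$ may depend on $n$.

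**Condition (C1)** *$(\mathrm E|u^{\mathsf T}Y_1|^r)^{1/r}\le Kr$ for all unit vectors $u$ and all $2\le r\le q$.*

**Condition (C2)** *$p\to\infty$ and $p\le n^{1-1/(2q)}/(\log n)^{C_0}$.*

**Condition (C3)** *$P(\max_{i\le n}\|Y_i\|\le\sqrt n/\log n)\to1$.*

For fixed $q$, (C1) says only that the projections have bounded $q$th moments. It covers linear transforms of independent standardized variables with bounded $q$th moments, and multivariate $t$ distributions with a fixed number of degrees of freedom greater than $q$. Every log-concave distribution satisfies it with $q=\log n$. It concerns all projections, whereas the moment condition of Liu et al. (2013) concerns coordinates.

Condition (C3) is needed only for estimating the center. Given (C1) and (C2), Markov's inequality shows that it holds when $q=\log n$. For fixed $q$, it holds if $\|Y_1\|/\sqrt p$ has bounded moments of order $4q$, or if $p\le n^{1-2/q}/(\log n)^3$.

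**Theorem 1** *Under* (C1) *and* (C2)*, there are constants $E_n$, depending on the distribution of $Y_1$, such that*
$$
\mathrm{EL}_n(\mu_0)=E_n+\frac1n\sum_{i\ne j}Y_i^{\mathsf T}Y_j+o_p(\sqrt p).
$$
*Consequently* (1) *holds with $V_n=2p$.*

**Theorem 2** *Fix $q\ge8$. Suppose that $p/n^{1-1/(2q)}\to\infty$ and $p\le n/(\log n)^{C_0+1}$. There is a sequence of distributions satisfying* (C1) *and* (C3) *for which* (1) *fails for every choice of constants $E_n$ and $V_n$.*

The exponent has a simple explanation. The optimal weights are $1/(1+\lambda^{\mathsf T}Y_i)$, where the Lagrange multiplier $\lambda$ has a random part and a systematic part. The random part is spread over all directions and is harmless. One would expect the systematic part to have length of order $p/n$, but the terms of this order cancel, leaving order $(p/n)^2$. This is a high-dimensional counterpart of the small bias of the EL found by Newey and Smith (2004). With $q$ moments, the largest projection of the sample on a given direction can have order $n^{1/q}$. Once $(p/n)^2n^{1/q}$ is large, a single observation can therefore block the multiplier through the constraint $1+\lambda^{\mathsf T}Y_i>0$.

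## 3 Calibration with complex weights

To use Theorem 1 we must estimate $E_n$ with error $o_p(\sqrt p)$. No function of $(n,p)$ alone will do. Proposition 3 in Appendix B gives two light-tailed populations whose centers differ by order $p^2/n$, which exceeds $\sqrt p$ beyond $p=n^{2/3}$. Instead of correcting successive terms of an expansion, as in DiCiccio et al. (1991) and Liu et al. (2013), we estimate all orders together.

Let $\phi$ be uniform on $[0,2\pi]$. Independently, let $\omega$ have density $(1+\cos\omega)/(2\pi)$ on the same interval. Define
$$
a=1+2\exp(\mathrm i\phi),\qquad c=2\exp(\mathrm i\omega)\,(a-1)/a .
$$
Then $|a|\le3$ and $|c|\le4$. We have $\mathrm Ea^k=1$ for $k\ge0$ and $\mathrm Ea^{-1}=0$. The variable $2\exp(\mathrm i\omega)$ has mean one, and all its higher powers have mean zero. Hence $\mathrm E(a^kc^l)=1$ if $l=0$ or $(k,l)=(0,1)$, and it is zero for all other $k,l\ge0$. For every function $M$ holomorphic on $\{|a|<4,\ |c|<5\}$, it follows that
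$$
\mathrm E M(a,c)=M(1,0)+\frac{\partial M}{\partial c}(0,0).\tag{2}
$$
We use $a$ as the weight of an observation in the sample, and $c$ as its weight in the unknown population mean. By (2), the observation plays these two roles separately on average, as if they were played by independent copies.

Draw independent copies $(a_i,c_i)$, independently of the data. Find $t_i=\alpha+\lambda^{\mathsf T}X_i$, with $\alpha\in\mathbb C$ and $\lambda\in\mathbb C^p$, such that
$$
\sum_{i=1}^n\Big(\frac{a_i}{1+t_i}-c_i\Big)\binom{1}{X_i}=0,\qquad \max_i|t_i|\le\frac12,\qquad \frac1n\sum_{i=1}^n|t_i|^2\le\frac1{4(\log n)^2}.\tag{3}
$$
Let $H$ be the hat matrix of the design with rows $(1,X_i^{\mathsf T})$, and put $\xi_i=a_i-c_i$. Our estimator is
$$
\hat E_n=\mathrm{Re}\Big[2\sum_{i=1}^n\{a_i\log(1+t_i)-c_it_i\}-\sum_{i\ne j}\xi_i\xi_jH_{ij}\Big].
$$
Set $\hat E_n=p$ if (3) does not have a unique solution. The second sum removes the leading simulation noise, so that one draw of the weights is asymptotically enough.

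**Theorem 3** *Under* (C1)–(C3)*, system* (3) *has a unique solution with probability tending to one, and $\hat E_n-E_n=o_p(\sqrt p)$. Consequently, for every fixed $z$, the region*
$$
\{\mu:\ \mathrm{EL}_n(\mu)\le\hat E_n+z\sqrt{2p}\}
$$
*covers $\mu_0$ with probability tending to $\Phi(z)$, where $\Phi$ is the standard normal distribution function.*

The estimator is affine invariant and does not involve $\mu$, so the region is an ordinary EL region. By Markov's inequality, the theorem also holds for the median of $\hat E_n$ over any number of draws.

Complex-valued noise was used to remove measurement error bias by Stefanski (1989) and Novick and Stefanski (2002). Mammen (1993) used real multipliers with mean zero and second and third moments equal to one; our $\xi_i$ have mean zero and all higher moments equal to one. High-order bias reduction by the iterated bootstrap is studied by Koltchinskii (2022) and Schäfer (2024).

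## 4 Discussion

The results support the diagnosis of Liu et al. (2013) well beyond the range of their theorem. Under (C1) and (C2), only the center of the normal approximation needs correction. The limit to this approach comes from the positivity of the EL weights.

We have not optimized $C_0$ or found the best rate for $q<8$. We do not know whether (C3) can be dropped from Theorem 3 by using a different estimator. Theorem 2 concerns nonrandom centering and scaling, and does not exclude a calibration that adapts to individual extreme observations. Finally, the results are asymptotic, and the finite-sample performance of $\hat E_n$ has not been studied here.

## 5 Appendix

The proofs use leave-one-out expansions in the spirit of El Karoui et al. (2013), and Lindeberg's replacement method (see Chatterjee 2006). Modifying the logarithm near its singularity is a device of Owen (2001). The Efron–Stein, contraction and bounded difference inequalities can be found in Boucheron et al. (2013).

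### 5.1 Appendix A: Proof of Theorem 1

Assume (C1) and (C2). Write $L=\log n$ and $\kappa=p/n$, so that $\kappa\le L^{-C_0}$. Constants $C$ depend only on $K$. The relation $U\lesssim V$ means $U\le CL^kV$ for an absolute constant $k$ that does not depend on $C_0$. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Transposition never involves conjugation.

Let $\tilde x_j=(1,Y_j^{\mathsf T})^{\mathsf T}$ and $e_0=\mathrm E\tilde x_j$. Define
$$
\mathcal O=\{j:\|Y_j\|>\sqrt n/L\},\qquad x_j=\tilde x_j1\{j\notin\mathcal O\},\qquad \pi_n=P(1\in\mathcal O),\qquad b=e_0-\mathrm Ex_1 .
$$
The eighth moments and Hölder's inequality give
$$
\pi_n\lesssim\kappa^4,\qquad \|b\|\le C\pi_n^{7/8},\qquad \|\mathrm Ex_1x_1^{\mathsf T}-I\|\le C\pi_n^{3/4}\lesssim\kappa^3 .\tag{4}
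$$

Let $\rho(t)=\chi(|t|)\log(1+t)$ for $t\in\mathbb C$. Here $\chi$ is smooth and real, equals one on $[0,1/2]$, and vanishes on $[3/4,\infty)$. A *system* is a function on $\mathbb C^{p+1}$ of the form
$$
F(\theta)=\sum_jf_j(\theta),\qquad f_j(\theta)=\mathrm{Re}\{a_j\rho(\theta^{\mathsf T}x_j)-\theta^{\mathsf T}y_j\}.
$$
Each term is designated in advance as either *true*, with $(a_j,y_j)=(1,e_0)$, or *resampled*, with $y_j=c_jx_j$ and the weights of Sect. 3. A bounded number of the $n$ terms may be missing. All bounds are uniform over systems. The lemmas use the independence of the $Y_j$, but do not need them to have a common law.

Define the gradient by $dF(\theta)[v]=\mathrm{Re}\{v^{\mathsf T}\nabla F(\theta)\}$. Then
$$
\nabla f_j(\theta)=\psi_j(\theta^{\mathsf T}x_j)x_j-y_j,
$$
where $\psi_j(t)=a_j/(1+t)$ for $|t|\le1/2$. The function $\psi_j$ and its first two real derivatives are bounded. Put
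$$
z_j=\nabla f_j(0),\qquad \bar z=\frac1n\sum_jz_j,\qquad S=\frac1n\sum_jx_jx_j^{\mathsf T},\qquad A=\frac1n\sum_ja_jx_jx_j^{\mathsf T}.
$$
Lemma 1 will show that $F$ has, with overwhelming probability, a unique critical point $\hat\theta$ in $\mathbb B=\{\|\theta\|\le1/L\}$. Write $T=2F(\hat\theta)$.

When all terms are true, we also restore the long observations. Let $W=L^3$. Let $\rho_W(t)=\log(1+t)$ for $1+t\ge1/W$, continued linearly with slope $W$ to the left. Define
$$
\tilde F(\theta)=F(\theta)+\sum_{j\in\mathcal O}\rho_W(\theta^{\mathsf T}\tilde x_j).
$$
Let $\tilde\theta$ maximize $\tilde F$ over the real points of $\mathbb B$, and put $\tilde T=2\tilde F(\tilde\theta)$. Theorem 1, with $E_n=\mathrm E\tilde T$, rests on two propositions.

**Proposition 1** *For any system, $T=\mathrm ET+U-\mathrm EU+o_p(\sqrt p)$, where $U=n^{-1}\mathrm{Re}\sum_{i\ne j}z_i^{\mathsf T}z_j$. The same holds for $\tilde T$.*

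**Proposition 2** *$P\{\mathrm{EL}_n(\mu_0)=\tilde T\}\to1$.*

We first establish five lemmas.

**Lemma 1** *For each fixed $\varepsilon>0$, the following event is overwhelming:*
$$
\|S-I\|+\|A-I\|+L\|\bar z\|+\sup_{\theta\in\mathbb B}\Big\|\frac1n\sum_j\min(|\theta^{\mathsf T}x_j|,1)\,x_jx_j^{\mathsf T}\Big\|\le\varepsilon .
$$
*If $\varepsilon$ is small enough, then on this event $\theta\mapsto\theta+\nabla F(\theta)/n$ is $1/10$-Lipschitz on $\mathbb B$, and $F$ has a unique critical point $\hat\theta\in\mathbb B$. Moreover $\|\hat\theta\|\le1/(9L)$ and, for $\theta\in\mathbb B$,*
$$
\|\theta-\hat\theta\|\le2\|\nabla F(\theta)\|/n,\qquad |F(\theta)-F(\hat\theta)|\le C\|\nabla F(\theta)\|^2/n .\tag{5}
$$

*Proof* The first three terms are controlled by (4) and the matrix Bernstein inequality (Tropp 2012). For $S$ and $A$, the norm of each summand and the variance parameter are $O(L^{-2})$. For $\bar z$ they are $O(n^{-1/2})$ and $O(\kappa)$, respectively.

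For the last term, fix a small $\delta>0$. By symmetrization and contraction, the empirical means of $\min\{(u^{\mathsf T}x_j)^2,1/\delta\}$ have expected maximal deviation $O(\sqrt{\kappa/\delta})$ over unit vectors $u$. Their expectations are at least $1-C\delta$. The bounded difference inequality then gives, with overwhelming probability,
$$
\frac1n\sum_{j\notin\mathcal I}(u^{\mathsf T}x_j)^2\ge1-C\delta\qquad\text{for all unit }u\text{ and all }|\mathcal I|\le n/L .
$$
Together with $\|S\|\le1+\delta$, this gives $\|\sum_{j\in\mathcal I}x_jx_j^{\mathsf T}\|\le C\delta n$. For $\theta\in\mathbb B$, at most $2n/(\delta L)^2\le n/L$ indices satisfy $|\theta^{\mathsf T}x_j|>\delta$. The last term is therefore at most $C\delta$.

The derivative of $\psi_j$ at $t$ differs from multiplication by $-a_j$ by at most $C\min(|t|,1)$. This proves the Lipschitz bound. The other claims follow from the contraction mapping theorem. $\square$

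Fix such an $\varepsilon$. Off the event of Lemma 1, set the critical points and values equal to zero, and the matrices $J$ and $Q^{-1}$ below equal to $nI$. All quantities that occur have polynomially bounded moments of the orders needed. These exceptional events thus change expectations by $O(n^{-k})$ for every $k$, and we suppress them. If all terms are true, then $\hat\theta$ is real, and on the real points of $\mathbb B$ the Hessian of $F$ lies between $-1.1nI$ and $-0.9nI$.

Single out one term $f$ and drop its index. Write $F=F_0+f$, and let $\theta_0$ be the critical point of $F_0$. Put
$$
h=\theta_0^{\mathsf T}x,\qquad t=\hat\theta^{\mathsf T}x,\qquad \ell=\|x\|^2/n,\qquad g=\nabla f(\hat\theta),\qquad \Delta=\hat\theta-\bar z .
$$
Let $J$ be the real-linear derivative of $-\nabla F_0$ at $\theta_0$. Both $\theta_0$ and $J$ are independent of the chosen term. Expectation over that term alone is denoted by $\mathrm E_f$.

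**Lemma 2** *We have $\|\hat\theta-\theta_0\|\le C(\|x\|+1)/n$, $|t-h|\le C\ell$, and*
$$
\hat\theta-\theta_0=J^{-1}g+\eta,\qquad \mathrm E_f\|\eta\|^2\le C/n^2 .\tag{6}
$$
*Furthermore,*
$$
\mathrm E\|\bar z\|^8+\mathrm E\|\hat\theta\|^8\lesssim\kappa^4,\qquad \mathrm E\|\Delta\|^2\lesssim\kappa^2,\qquad \mathrm E\|J/n-I\|_F^2\lesssim p\kappa .\tag{7}
$$

*Proof* The first two bounds follow from (5) at $\theta_0$, since either $x=0$ or $\|x\|\ge1$.

We have $\nabla F_0(\hat\theta)=-g$, whereas Taylor's formula gives
$$
\nabla F_0(\theta_0+J^{-1}g)=-g+\sum_jO(|x_j^{\mathsf T}J^{-1}g|^2)x_j .
$$
We use here, and repeatedly below, that $\|\sum_j\beta_jx_j\|^2\le2n\sum_j|\beta_j|^2$. It follows that $\|\eta\|^2\le Cn^{-1}\sum_j|x_j^{\mathsf T}J^{-1}g|^4$. The vector $g$ is a real linear combination of $x$, $\mathrm ix$ and $e_0$ with bounded coefficients. Hence $\mathrm E_f|x_j^{\mathsf T}J^{-1}g|^4\le C\|x_j\|^4/n^4\le C/n^2$, which proves (6).

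The first bound in (7) follows from the Marcinkiewicz–Zygmund inequality and $\|\hat\theta\|\le2\|\bar z\|$. It implies $\mathrm E|h|^8+\mathrm E|t|^8\lesssim\kappa^4$.

With $t_j=\hat\theta^{\mathsf T}x_j$, the equation $\nabla F(\hat\theta)=0$ reads $\Delta=(I-A)\hat\theta+n^{-1}\sum_jO(|t_j|^2)x_j$. Thus
$$
\|\Delta\|^2\le C\|(I-A)\bar z\|^2+\frac Cn\sum_j|t_j|^4 .
$$
Let $B_i$ and $z_i^\circ$ be the centered versions of $a_ix_ix_i^{\mathsf T}$ and $z_i$. By independence,
$$
\mathrm E\Big\|\sum_{i\ne j}B_iz_j^\circ\Big\|^2\le2\sum_{i\ne j}\mathrm E\|B_iz_j^\circ\|^2\le Cn^2p^2 .
$$
Also $\|\mathrm EB_iz_i^\circ\|\le Cp$ and $\mathrm E\|B_iz_i^\circ\|^2\le Cp^3$, so the diagonal sum obeys the same bound. With (4), this gives $\mathrm E\|\Delta\|^2\lesssim\kappa^2$.

Finally, with $A$ and $t_j$ computed from $F_0$,
$$
\|J/n-A\|_F^2\le Cn^{-1}\sum_j|t_j|^2\|x_j\|^2,\qquad \mathrm E\|A-I\|_F^2\lesssim p^2/n .
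$$
These give the last bound. $\square$

The next two lemmas control the random and systematic parts of $\hat\theta$.

**Lemma 3** *Uniformly over nonrandom real $v$ with $\|v\|^2\le2n/L^2$, the event $|v^{\mathsf T}(\hat\theta-\mathrm E\hat\theta)|\le1/10$ is overwhelming.*

*Proof* Let $\delta_j=v^{\mathsf T}(\hat\theta-\hat\theta_{-j})$, where the subscript $-j$ denotes deletion of term $j$. By Lemma 2, $|\delta_j|\le C/L^2$. By (6), its second moment given the other terms is at most $C\|v\|^2/n^2\le C/(nL^2)$.

The Doob martingale of $v^{\mathsf T}\hat\theta$ has increments $\mathrm E(\delta_j\mid\mathcal F_j)-\mathrm E(\delta_j\mid\mathcal F_{j-1})$, where $\mathcal F_j$ is generated by the first $j$ terms. By Markov's inequality, the conditional probabilities of the exceptional events are all at most $n^{-5}$ with overwhelming probability. In that case both the largest increment and the predictable variation are at most $C/L^2$. Apply the inequality of Freedman (1975) to the real and imaginary parts and their negatives, with increments truncated from above. It gives the bound $4\exp(-L^2/C)$. $\square$

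**Lemma 4** $\|\mathrm E\hat\theta\|\lesssim\kappa^2+n^{-1/4}$.

*Proof* By (4) and (7), every system satisfies
$$
\|\mathrm E\hat\theta\|\lesssim\kappa .\tag{8}
$$
We may therefore assume $\kappa\ge n^{-1/4}$, so that $n^{-1/2}\le\kappa^2$. For a nonrandom real-linear map $M$, the singular value decomposition and (C1) give
$$
(\mathrm E|x^{\mathsf T}Mx|^4)^{1/4}\le C\|M\|_*,\qquad (\mathrm E\|Mx\|^8)^{1/8}\le C\|M\|_F,\qquad \|\mathrm E\,z(Mz)^{\mathsf T}\|_*\le C\|M\|_* .\tag{9}
$$

*Step 1.* Put $R=J^{-1}-I/n$. We claim that
$$
\mathrm E\|R\|_F^2\lesssim p\kappa/n^2,\qquad \mathrm E\|R\|_*^2\lesssim\kappa^3,\qquad \|\mathrm ER\|_*\lesssim\kappa^2 .\tag{10}
$$
The first two bounds follow from (7). For the third, note that $\|nR+(J/n-I)\|_*\le C\|J/n-I\|_F^2$. So it suffices to show $\|\mathrm EJ/n-I\|_*\lesssim p\kappa$. In the system $F_0$,
$$
J/n=A+n^{-1}\sum_j\{-2a_jh_j+O(|h_j|^2+\ell_j)\}x_jx_j^{\mathsf T},
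$$
where $h_j$ and $\ell_j$ are the quantities $h$ and $\ell$ for term $j$. The expected trace norm of the remainder is $\lesssim p\kappa$, and $\|\mathrm EA-I\|_*\lesssim p\kappa$. In the part linear in $h_j$, average first over the other terms and apply (8). This proves (10).

*Step 2.* We claim that every system satisfies
$$
\|\mathrm E\hat\theta\hat\theta^{\mathsf T}-I/n\|_*\lesssim\kappa^2 .\tag{11}
$$
Since $\mathrm E\xi^2=1$, each $\mathrm Ez_jz_j^{\mathsf T}$ is within $C$ of $\mathrm Ex_jx_j^{\mathsf T}$ in trace norm. By (4), the bound (11) therefore holds for $\bar z$. By (7), it remains to show that $\|\mathrm Ez\Delta^{\mathsf T}\|_*\lesssim\kappa^2$ for each term.

Let $\Delta_0$ be the version of $\Delta$ for $F_0$. It is independent of $z$, so it contributes $\lesssim\kappa\|b\|$. By (6),
$$
\Delta-\Delta_0=(g-z)/n+Rz+R(g-z)+\eta .
$$
Here $g-z=\{\psi(t)-a\}x$. The scalar $\psi(t)-a$ is $O(|h|+\ell)$, and it also equals $-ah+O(|h|^2+\ell)$. The four summands contribute as follows.

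- The first contributes $\lesssim\kappa^2$, where (8) is used for the part linear in $h$.
- The second contributes at most $C\|\mathrm ER\|_*$, by independence and (9).
- The third contributes $\lesssim\sqrt{p\kappa}\,(\mathrm E\|R\|_F^2)^{1/2}\lesssim\kappa^2$.
- The fourth contributes at most $C\sqrt p/n\le C\kappa^2$.

This proves (11).

*Step 3.* Put $\xi=1$ for a true term. For both kinds of term,
$$
\mathrm Ea=\mathrm Ea^2=\mathrm Ea\xi=1 .
$$
Write $\doteq$ for equality up to an error $\epsilon$ such that $\mathrm E|\epsilon\,v^{\mathsf T}x|\lesssim\kappa^2$ for all unit vectors $v$. By (6), (7), (9), (10) and Hölder's inequality,
$$
t\doteq h+\xi\ell-a\ell h+x^{\mathsf T}Rz,\qquad t^2\doteq h^2+2\xi\ell h,\qquad t^3\doteq h^3,\qquad |t|^4\doteq0 .
$$
Substitute these into $\psi(t)-a=a(-t+t^2-t^3)+O(|t|^4)$ and average. Up to a vector of norm $\lesssim\kappa^2$,
$$
\mathrm Eg=-\mathrm E(hx)+\mathrm E\{(h^2-\ell)x\}+3\mathrm E(\ell hx)-\mathrm E(h^3x)-\mathrm E\{a(x^{\mathsf T}Rz)x\}.
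$$
The second, third and fifth terms have norm $\lesssim\kappa^2$, by independence, (9), and (11), (8) and (10), respectively.

In the fourth term, replace $\theta_0$ by the centered version of the vector $\bar z$ of $F_0$. By (7), the error is $\lesssim\kappa^2$. Given $x$, the resulting sum of independent centered variables has third moment $O(\|x\|^3/n^2)$. So the fourth term also has norm $\lesssim\kappa^2$.

By (4) and Lemma 2, $\|\mathrm E(hx)-\mathrm E\hat\theta\|\lesssim\kappa^2$. Hence $\|\mathrm Eg+\mathrm E\hat\theta\|\lesssim\kappa^2$ for every term. The vectors $g$ sum to $\nabla F(\hat\theta)=0$, and the lemma follows. $\square$

**Lemma 5** *For nonrandom $m$ with $\|m\|\lesssim\kappa^2+n^{-1/4}$, we have, uniformly,*
$$
P(|m^{\mathsf T}\tilde x_1|>1/10)=o(1/n).\tag{12}
$$
*In every system, $P(|h|>1/5)+P(|t|>1/4)=o(1/n)$.*

*Proof* The probability in (12) is at most $n^{-1}(Cq\,n^{1/q}\|m\|)^q$. By (C2) and $8\le q\le L$, we have $q\,n^{1/q}\|m\|\lesssim L^{-2C_0}+n^{-1/8}$. This proves (12) when $C_0$ is large. For the second claim, take $m=\mathrm E\theta_0$, apply Lemma 3 to $F_0$ conditionally on $x$, and use $|t-h|\le C/L^2$. $\square$

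*Proof of Proposition 1* Put $D=\tilde\theta-\hat\theta$. Strong concavity gives
$$
\|D\|\le\frac Cn\Big\|\sum_{j\in\mathcal O}\rho_W'(\hat\theta^{\mathsf T}\tilde x_j)\tilde x_j\Big\| .
$$
Given $x_1,\dots,x_n$, the summands are independent. Their means have norm at most $CW\pi_n^{-1/8}$, and their second moments are at most $CW^2p\pi_n^{-1/4}$. Therefore
$$
\mathrm E\|D\|^2\lesssim\pi_n^{7/4}+\kappa\pi_n^{3/4}\lesssim\kappa^4 .\tag{13}
$$
In particular $\mathrm E\|\tilde\theta-\bar z\|^2+\mathrm E\|\tilde\theta\|^4\lesssim\kappa^2$.

By (5),
$$
T-T_{-j}=2\mathrm{Re}(\hat\theta_{-j}^{\mathsf T}z_j)+O(|\hat\theta_{-j}^{\mathsf T}x_j|^2+\|\tilde x_j\|^2/n),\tag{14}
$$
while $U-U_{-j}=2\mathrm{Re}(\bar z_{-j}^{\mathsf T}z_j)$. By independence and (7), the difference of these two increments has second moment $\lesssim\kappa^2$.

For $\tilde T$, strong concavity gives (14) with $\tilde\theta_{-j}$ in place of $\hat\theta_{-j}$ and the additional error
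$$
O(W|\tilde\theta_{-j}^{\mathsf T}\tilde x_j|+W^2\|\tilde x_j\|^2/n)\,1\{j\in\mathcal O\}.
$$
Its second moment is also $\lesssim\kappa^2$, by (4). The Efron–Stein inequality now shows that the variances of $T-U$ and $\tilde T-U$ are $\lesssim n\kappa^2=p\kappa$. They are thus $o(p)$ when $C_0$ is large. $\square$

*Proof of Proposition 2* All statements in this proof hold simultaneously in $j$ with probability tending to one.

We have $\|D-D_{-j}\|\le CW\|\tilde x_j\|/n$. The eighth moments give $\max_j\|\tilde x_j\|\le Ln^{5/8}$. With (13), this yields $\max_j\|D_{-j}\|\lesssim\kappa^2+n^{-1/4}$. In particular $\tilde\theta$ and all $\tilde\theta_{-j}$ have norm at most $1/(2L)$. Since $D_{-j}$ is independent of $\tilde x_j$, (12) and a union bound give $|D_{-j}^{\mathsf T}\tilde x_j|\le1/10$.

Let $\tilde\ell_j=\|\tilde x_j\|^2/n$. Apply (12) to $\mathrm E\hat\theta_{-j}$, and Lemma 3 to $v=\tilde x_j/\max(1,L\tilde\ell_j^{1/2})$. We obtain
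$$
|\tilde\theta_{-j}^{\mathsf T}\tilde x_j|\le\tfrac15+\tfrac1{10}\max(1,L\tilde\ell_j^{1/2}).\tag{15}
$$
For $j\notin\mathcal O$, restoring term $j$ changes the left side by $O(L^{-2})$. Hence $|\tilde\theta^{\mathsf T}x_j|<1/2$.

Now let $j\in\mathcal O$ and $u=\tilde x_j/\|\tilde x_j\|$. Given $\tilde x_j$, the sum $\sum_{i\in\mathcal O\setminus\{j\}}(u^{\mathsf T}\tilde x_i)^2$ has mean $\lesssim n\kappa^3$ and variance at most $Cn$. It exceeds $n/W^2$ with probability at most $CW^4/n$. The expected number of $j\in\mathcal O$ for which this happens is at most $C\pi_nW^4\to0$. So the curvature of $\tilde F_{-j}$ in direction $u$ is at most $3n$ in absolute value.

Suppose that $1+\tilde\theta^{\mathsf T}\tilde x_j<1/W$. Then $\tilde\theta$ maximizes the concave function $\tilde F_{-j}(\theta)+\theta^{\mathsf T}(W\tilde x_j-e_0)$ over the real points of $\mathbb B$. Compare it with the point $\tilde\theta_{-j}+W\tilde x_j/(3n)$, and use $\tilde F_{-j}(\tilde\theta)\le\tilde F_{-j}(\tilde\theta_{-j})$. This gives
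$$
\tilde\theta^{\mathsf T}\tilde x_j\ge\tilde\theta_{-j}^{\mathsf T}\tilde x_j+W\tilde\ell_j/6-o(1).
$$
Since $L\tilde\ell_j^{1/2}\ge1$ and $W=L^3$, the right side is positive by (15). This is a contradiction.

Thus neither modification of the logarithm is active at $\tilde\theta$. The weights $w_j=1/(1+\tilde\theta^{\mathsf T}\tilde x_j)$ are positive and satisfy $\sum_jw_j\tilde x_j=ne_0$. Multiplying by $\tilde\theta$ gives $n\tilde\theta^{\mathsf T}e_0=n-\sum_jw_j=0$. These are the Lagrange conditions of the EL problem, so $\mathrm{EL}_n(\mu_0)=\tilde T$. $\square$

*Proof of Theorem 1* Let $U_n=n^{-1}\sum_{i\ne j}Y_i^{\mathsf T}Y_j$. For true terms, $z_j=(0,Y_j^{\mathsf T})^{\mathsf T}-\tilde x_j1\{j\in\mathcal O\}$. Hoeffding's decomposition and (4) give
$$
\mathrm{Var}(U-U_n)\le Cn\|b\|^2+Cp\pi_n^{3/4}=o(p).
$$
The expansion now follows from Propositions 1 and 2.

The kernel $k(y,y')=y^{\mathsf T}y'$ is degenerate. By Theorem 1 of Hall (1984), $U_n/\sqrt{2p}$ is asymptotically standard normal provided that
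$$
(\mathrm Ek_2^2+n^{-1}\mathrm Ek^4)/(\mathrm Ek^2)^2\to0,\qquad\text{where } k_2(y,y')=\mathrm E\{k(Y_1,y)k(Y_1,y')\}.
$$
Here $k_2=k$, $\mathrm Ek^2=p$ and $\mathrm Ek^4\le Cp^2$, so the condition holds. $\square$

### 5.2 Appendix B: Proof of Theorem 2

We need a more precise form of (14). Keep the notation $F=F_0+f$. For the terms of $F_0$, put $t_j=\theta_0^{\mathsf T}x_j$ and $\mathcal B=\{j:|t_j|>1/2\}$. Define
$$
Q^{-1}=\sum_{j\notin\mathcal B}\frac{a_jx_jx_j^{\mathsf T}}{(1+t_j)^2},\qquad \gamma=x^{\mathsf T}Qx .
$$
The arguments used for $J$ give $\|Q\|\le2/n$ and $\mathrm E\|Q-I/n\|_*^2\lesssim\kappa^3$. In particular $|\gamma|\le C/L^2$.

Suppose that $|h|\le1/4$, $|a|<4$ and $|c|<5$. By contraction, the equations
$$
s=h+\gamma u,\qquad u=a/(1+s)-c
$$
have a unique solution with $|s|\le1/2$, and it is holomorphic in $(a,c)$. Put
$$
M(a,c)=a\log(1+s)-cs-\gamma u^2/2 .
$$
If $|h|>1/4$, put $M=0$.

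**Lemma 6** *Up to an error whose expected absolute value is $o(\sqrt p/n)$, the increment $F(\hat\theta)-F_0(\theta_0)$ equals $\mathrm{Re}\,M(a,c)$ for a resampled term, and $\mathrm{Re}\{M(1,0)-\theta_0^{\mathsf T}e_0\}$ for a true term.*

*Proof* If $|h|>1/4$, the error is $O(|h|)$ by (5). By Lemma 5 and Hölder's inequality,
$$
\mathrm E\big[|h|1\{|h|>1/4\}\big]\lesssim\sqrt\kappa\,n^{-7/8},\tag{16}
$$
so this part is $o(\sqrt p/n)$.

Otherwise let $\theta'=\theta_0+uQx$, taking $(a,c)=(1,0)$ for a true term. Then $\theta'^{\mathsf T}x=s$. Put
$$
\Lambda=\sum_j|x_j^{\mathsf T}Qx|^3+\sum_{j\in\mathcal B}|x_j^{\mathsf T}Qx|^2 .
$$
Since $|x_j^{\mathsf T}Qx|\le1$, Taylor's formula gives
$$
F_0(\theta')=F_0(\theta_0)-\mathrm{Re}(\gamma u^2)/2+O(\Lambda),\qquad \|\nabla F_0(\theta')+ux\|^2\le Cn\Lambda .
$$
Moreover $\nabla f(\theta')$ is $ux$ for a resampled term and $ux-e_0$ for a true term. By (5), the asserted formulas hold with error $O(\Lambda+|e_0^{\mathsf T}Qx|+1/n)$. By independence and Lemma 5, its expectation is at most
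$$
C(p^{3/2}/n^2+\mathrm E|\mathcal B|/n+1/n)=o(\sqrt p/n).\qquad\square
$$

For $r\in[1,2]$, let $P_r$ be the law of $(Z,\sigma_ZG^{\mathsf T})^{\mathsf T}$. Here $Z=\pm1$ with equal probabilities, and $G$ is independent of $Z$ and uniform on the sphere of radius $\sqrt{p-1}$ in $\mathbb R^{p-1}$. The positive scales are determined by $\sigma_1/\sigma_{-1}=r$ and $\sigma_1^2+\sigma_{-1}^2=2$.

These laws have mean zero and identity covariance. If $p\to\infty$ and $p\le n/L^{C_0+1}$, they satisfy (C1) and (C2) with $q=L$, and $\mathcal O$ is empty. Write $E_n(r)$ for the corresponding center.

**Proposition 3** *If $p/n^{2/3}\to\infty$ and $p\le n/L^{C_0+1}$, then $E_n(2)-E_n(1)=\{9/50+o(1)\}\,p^2/n$.*

*Proof* Change the laws of the $n$ true terms from $P_1$ to $P_2$ one at a time, and apply Lemma 6 at each step. Solving for $s$ gives
$$
M(1,0)=\Big(h+\frac{\gamma-h^2}2\Big)+\Big(\frac{h^3}3-\gamma h\Big)+\Big(-\frac{h^4}4+\frac{3\gamma h^2}2-\frac{\gamma^2}2\Big)+O(|h|^5+\gamma^{5/2}).
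$$
This also holds, trivially, when $|h|>1/4$. The expectation of the first bracket is the same under both laws. That of the remainder is $\lesssim\kappa^{5/2}$.

Write $\theta_0=(\alpha,\beta,\lambda^{\mathsf T})^{\mathsf T}$, so that $h=\alpha+\beta Z+\sigma_Z\lambda^{\mathsf T}G$. Bernstein's inequality gives $\|\theta_0\|\lesssim\sqrt\kappa$ with overwhelming probability. By (7), (9) and the bound on $Q-I/n$,
$$
\mathrm E(\alpha^2+\beta^2)\lesssim\kappa^2,\qquad \mathrm E(\|\lambda\|^2-\kappa)^2+\mathrm E(\gamma-\sigma_Z^2\kappa)^2\lesssim\kappa^3 .
$$
By the symmetry of $G$,
$$
\mathrm E_fh^3/3=\|\lambda\|^2\,\mathrm E_f\{\sigma_Z^2(\alpha+\beta Z)\}+O(|\alpha|^3+|\beta|^3),
$$
$$
\mathrm E_f(\gamma h)=\mathrm E_f\{\gamma(\alpha+\beta Z)\}+O(\|\lambda\|/n).
$$
So the expectation of the second bracket has absolute value $\lesssim\kappa^{5/2}$. The third bracket has expectation
$$
(-3/4+3/2-1/2)\,\kappa^2\,\mathrm E\sigma_Z^4+o(\kappa^2)=\kappa^2\,\mathrm E\sigma_Z^4/4+o(\kappa^2).
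$$
Now $\mathrm E\sigma_Z^4$ equals $1$ under $P_1$ and $34/25$ under $P_2$. Sum over the $n$ steps, multiply by two, and use $\sqrt p=o(n\kappa^2)$. $\square$

*Proof of Theorem 2* Let $N=\lceil n^{1/q}\rceil$ and $\tau=2^{1/N}$. By Proposition 3, some $r=r_n\in\{\tau,\tau^2,\dots,\tau^N\}$ satisfies
$$
\Gamma_n:=E_n(r)-E_n(r/\tau)\ge n\kappa^2/(6N)
$$
for large $n$. Since $\kappa^2N\to\infty$, we have $n/N^2=o(\Gamma_n)$. Also $\sqrt n=o(n/N^2)$.

Let $X_1$ be drawn from $P_r$ with probability $1-1/n$, and let it equal each of the two points $(\pm N,0,\dots,0)^{\mathsf T}$ with probability $1/(2n)$. Its mean is zero, and its covariance lies between $I/2$ and $2I$. Because $N^q/n$ is bounded, (C1) holds. Condition (C3) is clear.

With probability tending to $e^{-1}$, neither special point is sampled. Conditionally on this event, Theorem 1 gives
$$
\mathrm{EL}_n(0)=E_n(r)+O_p(\sqrt p).\tag{17}
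$$

With probability tending to $e^{-1}/2$, exactly one special observation occurs and it is $(N,0,\dots,0)^{\mathsf T}$. Condition on this event. Use the other $n-1$ pairs $(Z_i,G_i)$ to form a sample from $P_{r/\tau}$, and let $w_i$ be its EL weights. By Lemma 5, (14) and Theorem 1, its ELR is $E_n(r/\tau)+O_p(\sqrt p)$. The weights sum to $(n-1)/2$ in each of the groups $Z_i=\pm1$, and
$$
\frac r\tau\sum_{Z_i=1}w_iG_i+\sum_{Z_i=-1}w_iG_i=0 .
$$
Define $w_i'=w_i/\tau$ when $Z_i=1$, and $w_i'=w_i$ when $Z_i=-1$. Give the special observation the weight
$$
(n-1)(1-1/\tau)/(2N)\asymp n/N^2 .
$$
Then $\sum_iw_i'X_i=0$ for the actual sample. Normalizing these weights and using $\log y\le y-1$, we obtain
$$
\mathrm{EL}_n(0)\le2\sum_i(w_i'-1-\log w_i').
$$
The special observation contributes $O(n/N^2)$ to this sum. If $n_+$ is the size of the group $Z_i=1$, rescaling that group adds
$$
(n-1)(1/\tau-1)+2n_+\log\tau=O(n/N^2)+O_p(\sqrt n/N).
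$$
Therefore, on this event,
$$
\mathrm{EL}_n(0)\le E_n(r)-\Gamma_n+o_p(\Gamma_n).\tag{18}
$$

Suppose that (1) holds. By (17), the ELR falls in an interval of length $O(\sqrt p)$ with probability at least $1/4$, which forces $V_n=O(p)$. Then $\mathrm{EL}_n(0)-E_n=O_p(\sqrt p)$. This contradicts (17) and (18) together, because $\Gamma_n/\sqrt p\to\infty$. $\square$

### 5.3 Appendix C: Proof of Theorem 3

By (C3), $\mathcal O$ is empty with probability tending to one, and $\pi_n=o(1/n)$. Let $T$ and $T^*$ be the values of the systems in which all terms are true and all terms are resampled, respectively. Since $P(T=\tilde T)\to1$, Proposition 1 gives $E_n=\mathrm ET+o(\sqrt p)$.

Replace the true terms by resampled terms one at a time. When $|h|\le1/4$, we have $M(0,c)=-ch+\gamma c^2/2$. By (2), averaging over the weights of the new term turns $M(a,c)$ into
$$
M(1,0)-h1\{|h|\le1/4\}.
$$
By Lemma 6 and (16), each replacement changes the expected value by
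$$
2\,\mathrm{Re}\,\mathrm E(\theta_0^{\mathsf T}e_0-h)+o(\sqrt p/n)=2\,\mathrm{Re}(b^{\mathsf T}\mathrm E\theta_0)+o(\sqrt p/n).
$$
By (4) and (8), $|b^{\mathsf T}\mathrm E\theta_0|\lesssim\kappa n^{-7/8}$, so the change is $o(\sqrt p/n)$. Hence $\mathrm ET^*=E_n+o(\sqrt p)$. Since $\mathrm E\xi_i=0$, Proposition 1 yields
$$
T^*-\frac1n\mathrm{Re}\sum_{i\ne j}\xi_i\xi_jx_i^{\mathsf T}x_j=E_n+o_p(\sqrt p).\tag{19}
$$

It remains to identify the left side with $\hat E_n$. Suppose that $\mathcal O$ is empty and that the event of Lemma 1 holds. Then $x_i$ is an invertible linear transform of $(1,X_i^{\mathsf T})^{\mathsf T}$, the same for all $i$. Any solution of (3) therefore corresponds to a critical point in $\mathbb B$ of the resampled system, so there is at most one. Conversely, by Lemmas 1 and 5, $t_i=\hat\theta^{\mathsf T}x_i$ satisfies (3) with probability tending to one. In that case the first part of $\hat E_n$ equals $T^*$.

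Finally,
$$
\sum_{i,j}(H_{ij}-x_i^{\mathsf T}x_j/n)^2=\|S-I\|_F^2=o_p(p).
$$
The $\xi_i$ are bounded, centered and independent of each other and of the data. Replacing $x_i^{\mathsf T}x_j/n$ by $H_{ij}$ in (19) therefore changes its left side by $o_p(\sqrt p)$. Thus $\hat E_n=E_n+o_p(\sqrt p)$, and the coverage statement follows from Theorem 1. $\square$
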